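# Recovery of Continuous Subanalytic Functions and Their Cells from Samples at the Analytic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous subanalytic functions on $[0,1]^n$ are tame, nonsmooth functions that include neural networks built from ReLU, sigmoid, tanh and max-pooling. We show that one estimator recovers every such function from $M$ exact values, on a grid or at uniformly random points, with uniform error $\exp(-cM^{1/n})$ for large $M$. The constant $c>0$ depends on the function. The estimator also recovers the set of nonsmooth points at a rate of the same form, and eventually its topological type. The rate is optimal already for analytic functions and deterministic adaptive sampling. For Lipschitz functions in general o-minimal structures, by contrast, no measurable estimator on a fixed design beats the exponent in $M^{-1/n}$. The proof rests on a nonlinear Remez inequality. The results concern sample complexity, and no efficient algorithm is claimed.

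## 1. Introduction

A *tame* function, meaning one definable in an o-minimal structure, is smooth on each of finitely many cells. Bareilles, Aspman, Němeček and Mareček [1] estimate such a function by sampling it, on a grid or at random, and fitting a piecewise polynomial. They single out two tasks: finding the cells, and finding the function on each cell. Their theorem bounds the error of the best piecewise polynomial. It does not say how much the samples reveal about the function.

That is the subject of this paper. Given the values of an unknown $f$ at $M$ points of $A=[0,1]^n$ chosen in advance, we seek $\hat f$ for which
$$\|f-\hat f\|_{\infty,A}=\sup_{x\in A}|f(x)-\hat f(x)|$$
is small, and whose cells are close to those of $f$.

There are two classical benchmarks. Lipschitz functions can be recovered with error $M^{-1/n}$, and analytic functions with error $\exp(-cM^{1/n})$. Nonsmooth functions would seem to belong on the slow side. Consider
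$$f(x)=\max\{0,\;x_1^{100}-|x_2-\theta(x_1)|\},$$
with $\theta$ analytic and unknown. A stretch of this ridge, of height polynomial in $1/M$, typically contains no sample. In general, cells have cusps, derivatives blow up, and the samples miss the lower-dimensional strata.

We show that for continuous subanalytic functions these difficulties affect only the constants.

**Related work.** In one variable, a kink can be located by extrapolating the smooth pieces on its two sides. This is Harten's subcell resolution [2], analysed in [3]. Plaskota and Wasilkowski [4] showed that nonadaptive sampling asymptotically attains the smooth rate $M^{-r}$ for continuous piecewise $C^r$ functions of one variable with one singular point. This is the closest earlier result that we know. Amir and Levin [5] obtain high algebraic order in several variables for functions $g+\max(r,0)$ with $g,r$ smooth.

For tame targets, Kinn and Petersen [6] prove polynomial rates for classification from random samples, under an extension hypothesis on the cell boundaries. Kratsios et al. [7] prove finite sample complexity for definable networks. Both concern average error.

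Recovery of analytic functions is studied in [8, 9]. Remez inequalities are classical for polynomials [10], and Rainer [11] treats quasianalytic functions on tame sets. The new difficulty here is that the two functions being compared have different, unknown singularities.

The proof adapts several known ideas: identification by enumeration [12], complement arguments in the style of Gabrielov and Wilkie [13], holomorphic extension to annuli [14], and the Bernstein–Siciak theory of separately analytic functions [15].

**Our contributions.** We prove:

- recovery of every continuous subanalytic function, with its cells and their topology, at the analytic rate from nonadaptive samples (Theorem 1);
- a Remez inequality for differences of such functions, valid on each class of a countable partition (Theorem 2);
- optimality of the rate, and its failure in general o-minimal structures (Theorem 3).

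**Notation.** The dimension $n$ is fixed. We use the maximum norm on $\mathbb R^m$ and $\mathbb C^m$, and write $d_H$ for Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$. The Lebesgue measure of $S$ is $|S|$, and $|\mathbb R^0|=1$. The positive constants $C,c$ may change from line to line.

## 2. Background on tame geometry

### 2.1. Subanalytic functions

*Subanalytic* means definable in $\mathbb R_{\rm an}$, the o-minimal structure generated by analytic functions restricted to compact cubes [16, 17]. Let $\mathcal F$ be the space of continuous subanalytic functions on $A$, with the uniform norm.

This space is closed under composition with analytic maps, maxima, Euclidean norms and positive rational powers. It therefore contains the input–output map of every feedforward network with ReLU, sigmoid, tanh, softmax or max-pooling layers. Appendix A lists the facts we use.

### 2.2. Intrinsic sets

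Extend $f\in\mathcal F$ by zero outside $A$. A set or map is *intrinsic to $f$* if it is defined by a first-order formula in $<,+,\cdot,f$ with rational constants. A formula $X$ thus defines a set $X_f$ for every $f$.

Examples are the points where $f$ is not differentiable, the points near which it is not $C^k$, and its minimizers. Every $f\in\mathcal F$ has a decomposition into intrinsic analytic cells (Lemma A.2).

For $X\subset[0,1]^m$, let $d_X$ be the distance to $X$, as a function on $[0,1]^m$. Set $d_\emptyset=2$.

**Proposition 1.** *Let $X$ be a formula defining subsets of $[0,1]^m$. Then $\mathcal F$ is a countable union of closed subsets, on each of which*
$$\|d_{X_f}-d_{X_g}\|_\infty\le C\|f-g\|_\infty^c .$$

This is proved in Appendix B.2.

## 3. Recovery of subanalytic functions

**Definition 1 (Designs).** A *design* is a sequence of sets $S_M\subset A$ with at most $M$ points. It is *norming* if there is $\Lambda\ge1$ with the following property. For every rational cube $Q\subset A$ there is $c_Q>0$ such that, for all large $M$, every polynomial $P$ of degree $D\le c_QM^{1/n}$ satisfies
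$$\|P\|_{\infty,Q}\le\Lambda^D\max_{S_M\cap Q}|P| .$$

Regular grids are norming, and so almost surely are independent uniform samples (Lemma A.4).

An estimator receives $M$, the set $S_M$, a number $\nu\ge0$, and values $y_x$ with $|y_x-f(x)|\le\nu$ for $x\in S_M$. Put
$$\varepsilon=\nu+\exp(-M^{1/n}).$$

**Theorem 1 (Main result).** *There is a Borel estimator $\hat f$, with values in $\mathcal F$ and depending only on $n$, such that the following holds for every norming design and every $f\in\mathcal F$.*

*(a) There are $c,\varepsilon_0>0$ such that $\|f-\hat f\|_{\infty,A}\le\varepsilon^c$ whenever $\varepsilon\le\varepsilon_0$.*

*(b) For every formula $X$ defining subsets of a unit cube, there are $c,\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$,*
$$d_H(X_f,X_{\hat f})\le\varepsilon^c$$
*and $X_{\hat f}$ is homeomorphic to $X_f$.*

*The constants depend on $f$, on the design and, in (b), on $X$.*

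With exact values, $O(\log^n(1/\delta))$ samples thus give accuracy $\delta$. Each value is needed only to $O(\log(1/\delta))$ digits. The cell boundaries are located far more finely than the spacing of the samples.

The theorem also applies to the regression trees of [1]. Fitting a tree to $\hat f$ instead of $f$ increases its uniform error by at most $2\varepsilon^c$. So the same $O(\log^n(1/\delta))$ samples determine a tree within $\delta$ of the optimum, for every depth and degree at once.

The main step is a statement about $\mathcal F$ alone. For $\kappa>0$, define the trimmed distance
$$\Delta_\kappa(f,g)=\inf\{\eta\ge0:\ |\{|f-g|>\eta\}|\le\kappa\}.$$

**Theorem 2 (Nonlinear Remez inequality).** *There is a partition of $\mathcal F$ into countably many classes, each with constants $\kappa,C,c>0$, such that any $f,g$ in the same class satisfy*
$$\|f-g\|_{\infty,A}\le C\,\Delta_\kappa(f,g)^c .$$

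The ignored set has fixed positive measure. It may contain a whole neighbourhood of all singularities of both functions. Some partition is needed, as a narrow spike shows.

**Theorem 3 (Lower bounds).**

*(a) Consider any deterministic method that uses $M$ exact values, possibly chosen adaptively, and any $c>0$. There is a function analytic near $A$ on which the uniform error is at least $\exp(-cM^{1/n})$ for infinitely many $M$.*

*(b) Consider any design, any $\delta>0$, and any estimator using exact values whose uniform error is a Borel function of $f\in C(A)$. There is a Lipschitz function, definable in an o-minimal structure, on which the error exceeds $M^{-1/n-\delta}$ for infinitely many $M$.*

Thus the exponent $1/n$ is optimal, $c$ must depend on $f$, and tameness alone does not suffice.

**Proof outline of Theorem 2.** Suppose that $f$ and $g$ nearly agree off a set of small measure.

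First, on a generic line, Puiseux expansions and continuity force their singular points to nearly agree. So near-agreement at generic points survives minimization over a variable. It also survives limits in a parameter. These two operations suffice to reach every intrinsic object.

Second, we must pass from generic points to all points. Resolution of singularities makes $f$ analytic in finitely many charts. These charts are not canonical, and $g$ need not be analytic in them. However, the finite jets of their coordinate arcs lie in *intrinsic* families, which the first step controls. It follows that $g$ is holomorphic along each such arc on an annulus with a very small hole. A separate analyticity argument then carries the estimate into the corner of the chart.

The full proof is in Appendix B.

## 4. The estimator

We deduce Theorem 1 from Theorem 2 and Proposition 1.

**Closed covers.** Every $f\in\mathcal F$ is Hölder continuous, and analytic off a closed null set. Split the classes of Theorem 2 into countably many subclasses, so that the members of each share:

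- a uniform bound and a Hölder bound;
- a finite union $\Omega$ of rational cubes with $|A\setminus\Omega|\le\kappa$;
- a complex neighbourhood of each of these cubes, to which they extend holomorphically with a common bound.

Any two members then satisfy
$$\|f-g\|_{\infty,A}\le C\|f-g\|_{\infty,\Omega}^c.\tag{1}$$
All these properties pass to uniform limits, the third by Montel's theorem. Taking closures in $\mathcal F$ gives a closed cover $(\mathcal C^0_i)_{i\ge1}$.

Enumerate the formulas defining subsets of unit cubes. Let $(\mathcal C^k_i)_{i\ge1}$ be the closed cover that Proposition 1 gives for the $k$-th formula.

**Selection rule.** Say that $g$ *fits* if $|g(x)-y_x|<\nu+e^{-M}$ on $S_M$. For $k=0,\dots,M$ in turn, let $i_k$ be the least index such that
$$\mathcal C^0_{i_0}\cap\dots\cap\mathcal C^k_{i_k}$$
contains a function that fits. Such an index exists, since $f$ fits and each family covers $\mathcal F$.

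Fix in advance a dense sequence in every nonempty finite intersection. Let $\hat f$ be the first fitting member of the sequence for the last intersection. Fitting is an open condition, so this rule is well defined and Borel.

**Proof of Theorem 1.** Let $i_k^*$ be the least index with $f\in\mathcal C^k_{i_k^*}$. We claim that, for each $k$, we have $i_k=i_k^*$ once $\varepsilon$ is small.

Suppose this holds for the earlier indices. Since $f$ fits, $i_k\le i_k^*$. For each $i<i_k^*$, the corresponding intersection is closed, is equicontinuous, and omits $f$. Each of its members therefore differs from $f$ by a fixed amount throughout some cube of a fixed size. A norming design eventually meets every such cube, so no member fits for small $\varepsilon$. This proves the claim.

In particular, $f$ and $\hat f$ both lie in $\mathcal C^0_{i_0^*}$. Their difference $h$ satisfies $|h|\le2\varepsilon$ on $S_M$. Cut $\Omega$ into fixed rational cubes $Q$, so small that the Taylor polynomial of $h$ of degree $D$ has error at most $C(2\Lambda)^{-D}$ on $Q$. Definition 1 gives
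$$\|h\|_{\infty,Q}\le2\Lambda^D\varepsilon+C2^{-D}\qquad(D\le c_QM^{1/n}).$$
Since $\log(1/\varepsilon)\le M^{1/n}$, we may take $D=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small. Together with (1), this proves (a).

The claim and Proposition 1 now give the Hausdorff bound in (b). Applying that bound to a set defined to be $[0,1]$ or $\emptyset$ according to the truth of a sentence shows that every sentence eventually has the same truth value for $f$ and $\hat f$.

By the triangulation theorem [16], some formula in $<,+,\cdot,f$ with real parameters defines a homeomorphism from $X_f$ onto a finite union of open rational simplices. The existence of such parameters is a sentence. It therefore holds for $\hat f$ when $\varepsilon$ is small. ∎

## 5. Conclusions and limitations

For continuous subanalytic functions and accurate data, nonsmoothness does not change the order of the sample complexity. Deterministic adaptive sampling does not improve that order.

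The estimator is nonconstructive, and we give no bound on running time. The constants are not explicit, and cannot be uniform in $f$, because a small cell may contain no sample. Continuity is essential, since a jump cannot be located between two samples. We do not know whether superpolynomial recovery from nonadaptive samples holds for all Lipschitz functions in $\mathbb R_{\rm an,exp}$.

## Appendix A. Tame geometry and analytic tools

We use the following known results.

**(T1) Cells** [16, 17]. Subanalytic sets and functions admit analytic cell decompositions. Closure preserves dimension. The discontinuities of a subanalytic function on a nonempty set $Z$ form a set of dimension less than $\dim Z$.

**(T2) Puiseux's theorem with parameters** [18]. Let $\Phi$ be bounded and subanalytic on $V\times(0,1)$, with $V$ open and bounded. There are an integer $p\ge1$ and a nowhere dense subanalytic $Z\subset V$ such that $\Phi(v,w^p)$, $w>0$, extends analytically near $(v,0)$ for every $v\notin Z$.

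In particular, as $t\to0^+$, a subanalytic function tending to zero is $O(t^c)$, and a positive one is at least $ct^C$. It follows that every $f\in\mathcal F$ is Hölder continuous.

**(T3) Tamm's theorem with parameters** [19]. For a subanalytic $\Phi(v,x)$ there is $k$ such that, for all $(v,x)$, the function $\Phi(v,\cdot)$ is analytic near $x$ if and only if it is $C^k$ near $x$. Hence analyticity of an intrinsic function, in any group of variables, is an intrinsic condition.

**(T4) Resolution** [20, 21]. Let $\Phi$ be bounded, subanalytic and analytic on $(0,1)^m$. There are a compact analytic $m$-manifold and an analytic map $(\pi,F)$ from it into the closure of the graph of $\Phi$, with two properties:

- the image of $\pi$ contains almost all of the cube;
- in suitable coordinates at each point, $\det D\pi\cdot\prod_l\pi_l(1-\pi_l)$ is a monomial times a unit.

To obtain this, uniformize the closed graph and discard the components on which $\pi$ has rank less than $m$ everywhere. Then principalize the displayed product by blow-ups whose exceptional divisor has normal crossings with it.

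**(T5) Avoiding a thin set** [22]. Let $Z\subset[0,1]^m$ be subanalytic and nowhere dense. There is a rational $b>0$ such that, for every rational $a\in(0,1]$, some closed rational cube of side $ba$ in $[ba,a]^m$ misses $Z$. Indeed, $Z/a$ meets $O(k^{m-1})$ cubes of the grid of mesh $1/k$ in $[0,1]^m$, uniformly in $a$.

**(T6) Remez's inequality** [10]. If $Q\subset\mathbb R^m$ is a box, $S\subset Q$ has positive measure and $\deg P\le D$, then
$$\|P\|_{\infty,Q}\le(4m|Q|/|S|)^D\|P\|_{\infty,S}.$$

The next lemma is classical.

**Lemma A.1 (Propagation of smallness).** *Let $U\subset\mathbb C^m$ be open and connected, $U'\subset U$ compact, $B\subset U\cap\mathbb R^m$ a compact box, and $K,\kappa>0$. There are $C,c>0$ with the following property. If $h$ is holomorphic on $U$, $|h|\le K$, and $|h|\le\eta$ on a subset of $B$ of measure $\kappa$, then $|h|\le C\eta^c$ on $U'$.*

*Proof.* Cut $B$ into similar boxes of diameter $\ell$. In one of them the subset has density at least $\kappa/|B|$. Taylor approximation and (T6) bound $|h|$ on the complex $\ell$-neighbourhood of this box by $C^{D+1}(\eta+K(C\ell)^D)$, with $C$ independent of $\ell$ and $D$. Fix $\ell$ small, and take $D$ to be a small multiple of $\log(1/\eta)$. Then apply the three-circles theorem along a finite chain of polydiscs. ∎

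**Lemma A.2.** *A bounded intrinsic set is a finite disjoint union of cells, each the image of an intrinsic analytic embedding $\chi:(0,1)^d\to\mathbb R^m$.*

*Proof.* Cell decomposition needs no parameters beyond those in its data [16]. By (T1) and (T3), the nonanalytic points of an intrinsic function on an open set form a nowhere dense intrinsic set. The usual induction producing $C^k$ cells therefore produces intrinsic analytic cells. Parametrize each cell by interpolating affinely between its walls. ∎

**Lemma A.3.** *Let $T(v,x)$ be bounded and subanalytic, with $v$ in an open set. If $T(v,\cdot)$ is analytic at $0$ for every $v$, then $T$ is jointly analytic at $(v,0)$ for a dense set of $v$.*

*Proof.* By (T1) and (T3), any nonempty open set of parameters contains a smaller one on which $T(v,\cdot)$ is analytic on a fixed ball. There, apply (T2) to $T(v,t\omega)$. Near some $(v_0,\omega_0)$ we obtain
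$$T(v,t\omega)=\sum_l a_l(v,\omega)t^{l/p},$$
where the $a_l$ are holomorphic on one complex neighbourhood and $|a_l|\le C^{l+1}$.

For real $v$, the function $a_{pl}(v,\cdot)$ is the homogeneous Taylor term of degree $l$ of $T(v,\cdot)$. By the identity theorem it is a homogeneous polynomial for complex $v$ too. Its bound near $\omega_0$ gives $|a_{pl}(v,x)|\le C_1^{l+1}\|x\|^l$ for all $x$.

So $\sum_l a_{pl}(v,x)$ is holomorphic near $(v_0,0)$. It equals $T$ on a real neighbourhood, by the identity theorem on the fixed ball. ∎

**Lemma A.4.** *Regular grids are norming. The initial segments of a sequence of independent uniform points are almost surely norming.*

*Proof.* For a grid and $1\le D\le c_QM^{1/n}$, choose in each coordinate $D+1$ equispaced grid values spanning at least a third of the side of $Q$. Tensor Lagrange interpolation at these nodes has norm at most $\Lambda^D$, with $\Lambda=\Lambda(n)$.

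For random points, (T6) shows that $\{x\in Q:|P(x)|\ge\Lambda^{-D}\|P\|_{\infty,Q}\}$ has measure at least $|Q|/2$, for a suitable $\Lambda(n)$. For degrees up to $c_QM^{1/n}$, these sets have VC dimension $O(1+c_Q^nM)$. If $c_Q$ is small, the $\epsilon$-net theorem [23] shows that the sample meets all of them with probability at least $1-Ce^{-cM}$. Apply Borel–Cantelli for each rational $Q$. ∎

## Appendix B. Proof of Theorem 2

**Notation.** We repeatedly refine a countable partition of $\mathcal F$. To *record* a datum is to choose it for each $f$ from a countable set, and to split the classes according to its value. Typical data are integers, rational bounds, rational boxes and formulas. Each $f$ receives finitely many data, so the partition stays countable.

A nonnegative quantity depending on two functions in the same class is *controlled* if, after a countable refinement, it is at most $C\Delta_\kappa(f,g)^c$ on each class. The constants may depend on the class. We record a bound for $\|f\|_\infty$, so finite sums and positive powers of controlled quantities are controlled. Theorem 2 says that $\|f-g\|_\infty$ is controlled.

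An *assignment* $\Phi$ gives each $f$ a bounded subanalytic function $\Phi_f$ on a recorded rational box. It is *stable* if $\Delta_\kappa(\Phi_f,\Phi_g)$ is controlled for every $\kappa>0$. The assignment $f\mapsto f$ is stable. Stability is preserved by adding or permuting variables and by Lipschitz combinations.

Recording a complex neighbourhood and a bound, and applying Lemma A.1, gives:

> **(∗)** If $\Phi$ is stable and $\Phi_f$ is analytic near a recorded compact box $B$, then $\|\Phi_f-\Phi_g\|_{\infty,B}$ is controlled.

### B.1. Limits and minima

**Lemma B.1.** *Let $\Phi(y,t)$, $t\in[0,1]$, be stable. Then $\lim_{t\to0^+}\Phi(y,t)$ is stable. If $\Phi$ is continuous in $t$, then $\min_t\Phi(y,t)$ is stable.*

*Proof.* Assume continuity in $t$, and fix $\kappa>0$. We show that
$$\sup_t|\Phi_f(y,t)-\Phi_g(y,t)|$$
is controlled, uniformly for $y$ outside a set of measure $\kappa$.

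*The walls.* By (T1) and (T2), near every $y$ outside a closed null set there are analytic walls $0=a_0<a_1(y)<\dots<a_q=1$ with the following properties. Between them, $\Phi_f$ is analytic. At each wall $a$, the one-sided functions
$$P_\pm(y,w)=\Phi_f(y,a(y)\pm w^p)$$
extend analytically to $w=0$.

Delete the walls across which $\Phi_f$ is analytic. After removing another null set, each interior wall is locally of one of two types.

- **Type I.** One of $P_\pm$ contains a power $w^j$ with $p\nmid j$. The least such $j$ is constant, and its coefficient does not vanish.
- **Type II.** The two sides are power series $\varphi_\pm$ in $t-a$. Their difference has constant finite order $j\ge1$.

Cover all but measure $\kappa$ of the $y$-box by finitely many compact rational boxes $Y$ on which this description holds. Record the boxes, the number of walls, the types and sides, and $p,j$. Record also $r,K$ such that:

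- $2r$ is less than the distance between walls;
- $P_\pm$ are holomorphic and bounded by $K$ for $|w|^p\le r$;
- the distinguished coefficients have modulus at least $1/K$.

Choose a rational $\tau>0$, small in terms of these data. Subdivide the boxes and record rational numbers $\alpha_i$ with $|a_i(y)-\alpha_i|\le\tau/2$. By (∗), the supremum $\eta$ of $|\Phi_f-\Phi_g|$ over the boxes $Y\times[\alpha_i+2\tau,\alpha_{i+1}-2\tau]$ is controlled.

*Locating a wall.* Fix $y$, and put $\varphi=\Phi_f(y,\cdot)$ and $\psi=\Phi_g(y,\cdot)$. Let $a,a'$ be corresponding walls, with expansions $P_\pm,Q_\pm$. Put $e=a-a'$, so that $|e|\le\tau$. We claim that $|e|\le C\eta^c$.

In type I, say on the right side, the function
$$\psi(a+w^p)=Q_+\big(w(1+ew^{-p})^{1/p}\big)$$
is holomorphic on the annulus $r/8<|w|^p<r/2$. It is within $\eta$ of $P_+$ on the positive real segment. By Lemma A.1, the coefficients of $w^{j-p}$ in the two Laurent series differ by at most $C\eta^c$.

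For $P_+$ that coefficient is zero, by minimality of $j$. For the displayed function it is $(j/p)q_je+O(e^2)$, where $q_j$ is the coefficient of $w^j$ in $Q_+$. Since $|q_j|\ge1/K$ and $\tau$ is small, the claim follows.

In type II, Lemma A.1 gives $|\varphi_\pm-\psi_\pm|\le C\eta^c$ on $|t-a|\le r/4$. Continuity gives $\psi_+(a')=\psi_-(a')$. Hence
$$|e|^j/(2K)\le|\varphi_+(a')-\varphi_-(a')|\le C\eta^c,$$
which proves the claim.

*Values near a wall.* We now have $|P_\pm-Q_\pm|\le C(\eta+|e|)$ on a fixed real segment. By Lemma A.1, this difference is controlled on $|w|^p\le r/2$. So $|\varphi(t)-\psi(t-e)|$ is controlled for $|t-a|\le r/2$. Also $|\psi(t-e)-\psi(t)|\le C|e|^{1/p}$ there.

At the two endpoints the same argument applies with $e=0$. This proves the assertion about minima. The argument at the endpoint $0$ needs no continuity, and proves the assertion about limits. ∎

### B.2. Intrinsic functions are stable

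**Proposition B.2.** *Every assignment of bounded intrinsic functions is stable.*

We prove this together with Proposition 1.

*Proof.* Let $\theta(s)=\frac12\big(1+\frac{s}{1+|s|}\big)$, a homeomorphism from $\mathbb R$ onto $(0,1)$. Let $\mathcal K$ be the smallest family of rules $f\mapsto K_f$, with values compact subsets of unit cubes, such that:

- it contains the graph of $\theta\circ f$ and the closed semialgebraic sets defined over $\mathbb Q$;
- it is closed under finite unions, intersections and products, coordinate permutations and projections, and $(K,L)\mapsto\overline{K\setminus L}$.

*Step 1: for $K\in\mathcal K$, the function $d_K$ is stable and satisfies the conclusion of Proposition 1.*

The distance to the graph is $\min_z\max\{\|x-z\|,|s-\theta(f(z))|\}$. Unions, products and projections are also computed by minima and maxima of distance functions. These operations are Lipschitz in the uniform norm, and preserve stability by Lemma B.1.

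The functions $d_{K\cap L}$ and $d_{K\setminus L}$ are the limits as $\tau\to0^+$ of
$$\Psi_\tau(x)=\min_z\ \min\{2,\ \|x-z\|+\tau^{-2}G_\tau(z)\},$$
with $G_\tau=d_K+d_L$ and $G_\tau=d_K+(\tau-d_L)_+$ respectively. The first limit follows from compactness. For the second, every point of $K\setminus L$ eventually has zero penalty. Conversely, for small $\tau$, a point with $G_\tau\le2\tau^2$ lies within $2\tau^2$ of $K\setminus L$. Convergence is uniform, because each $\Psi_\tau$ is 1-Lipschitz.

The expression being minimized is stable as a function of $(x,z,\tau)$, since it is Lipschitz in $d_K,d_L$ away from $\tau=0$. It is continuous in $z$. Lemma B.1 shows that the limit is stable.

Now work in a closed subset of $\mathcal F$ on which $d_K,d_L$ are Hölder in $f$. For each integer $k$, the condition
$$\|\Psi_\tau-\Psi_{\tau'}\|_\infty\le k\tau^{1/k}\qquad(0<\tau'<\tau\le1)$$
defines a closed subset. By (T2), every $f$ satisfies it for some $k$. On that subset, the limits for $f$ and $g$ differ by at most
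$$2k\tau^{1/k}+C\tau^{-2}\|f-g\|_\infty^c .$$
Optimizing $\tau$ gives a Hölder bound.

*Step 2: Boolean combinations of members of $\mathcal K$ are closed under projection.*

It suffices to treat the projection $Y\subset[0,1]^m$ of $K\setminus L$ along the last coordinate. Put
$$\mu(y)=\max\{\min(1,d_L(y,t)):(y,t)\in K\},$$
with $\max\emptyset=0$. Then $Y=\{\mu>0\}$.

The set $\{(x,\tau):\tau\ge d_L(x)\}$ belongs to $\mathcal K$, by projection. The closure of its complement, together with $\{\tau=0\}$, is $\{\tau\le d_L(x)\}$. It follows that
$$U=\{(y,\tau):0\le\tau\le\mu(y)\}\in\mathcal K .$$

For $Z\in\mathcal K$ define
$$W=\{y:(y,0)\in\overline{(Z\times[0,1])\setminus U}\},\qquad Z'=\overline{Y\cap W}.$$
Both belong to $\mathcal K$, the second as the projection of $\overline{(K\cap(W\times[0,1]))\setminus L}$. Every zero of $\mu$ in $Z$ lies in $W$. Therefore
$$Y\cap Z=(Z\setminus W)\cup(Y\cap Z').$$
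Each point of $Y\cap W$ is a discontinuity of $\mu|_Z$, so $\dim Z'<\dim Z$ when $Z$ is nonempty. Starting from $Z=[0,1]^m$, the recursion reaches the empty set within $m+1$ steps for every $f$. This proves Step 2.

*Step 3: conclusion.* Transport real variables to $(0,1)$ by $\theta$. Step 2 and induction on formulas show that any formula $X$ defining subsets of a unit cube gives a finite union of sets $K\setminus L$. Its closure is then in $\mathcal K$. Step 1 proves Proposition 1 and shows that $d_X$ is stable.

For a bounded intrinsic $\Phi$, record its formula and a bound, and rescale so that its graph $\Gamma$ lies in a unit cube. At every continuity point,
$$\Phi(y)=\lim_{\tau\to0^+}\ \min_s\ \min\{2,\ s+d_\Gamma(y,s)/\tau\}.$$
The other points form a null set, so Lemma B.1 shows that $\Phi$ is stable. ∎

### B.3. A cross lemma for annuli

The following is a quantitative lemma of Bernstein–Siciak type [15].

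**Lemma B.3.** *For $m\ge1$ and $b\in(0,1)$ there is $a_0>0$ such that, for each $a\in(0,a_0]$, there are $C,\rho_0>0$ with the following property.*

*Let $E=\prod E_i\subset[ba,a]^m$ be a closed cube of side $ba$, let $0<\rho\le\rho_0$, and let $h$ be real analytic on $(0,1)^m$. Suppose that:*

- *$|h|\le\rho$ on $E$;*
- *whenever all variables except the $i$-th are fixed in their intervals $E_l$, the function $h$ extends from $E_i$ to a holomorphic function on $\rho\le|s|\le1$ bounded by $1$.*

*Then $|h|\le C\rho^{1/8}$ on $[a\rho^{1/(8m)},a]^m$.*

*Proof.* Rescale by $R=1/a$, so that $E_i\subset[b,1]$. Put $\sigma=\rho^{1/4}$. For small $\rho$, the extensions exist on $\sigma\le|s|\le R$, and we have $\sigma\le\min(1/R,b/2)$ and $\sigma^{1/(2m)}<b$. Below, $L$ denotes constants depending only on $m,b$.

Let $\mu_k=\lceil k\log R/\log(1/\sigma)\rceil$. Then
$$\mu_k\le k,\qquad R^k\le\sigma^{-\mu_k}\le R^k/\sigma .$$
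Let $V_k$ be the span of $s^l$ for $-\mu_k\le l\le k$. Let $I_k$ be interpolation in $V_k$ at $\dim V_k$ equispaced nodes of $E_i$. After multiplication by $s^{\mu_k}$, this is polynomial interpolation of degree at most $2k$. So its norm on $C(E_i)$ is at most $L^{k+1}$.

Let $\varphi$ be holomorphic and bounded by $1$ on the annulus. Truncating its Laurent series to $V_k$ gives an error on $E_i$ of at most
$$R^{-k}+(\sigma/b)^{\mu_k}\le2(bR)^{-k}.$$
Hence
$$\|\varphi-I_k\varphi\|_{\infty,E_i}\le L^{k+1}R^{-k}.\tag{2}$$

For $\mathbf k\in\mathbb N^m$, put $K=\max k_i$ and
$$h_{\mathbf k}=\bigotimes_i(I_{k_i}-I_{k_i-1})\,h,\qquad I_{-1}=0.$$
Using either the first hypothesis, or (2) in a variable with $k_i=K$, we obtain
$$\|h_{\mathbf k}\|_{\infty,E}\le L^{K+1}\min(\rho,R^{1-K}).$$
Telescoping (2) over the variables shows that $I_K^{\otimes m}h\to h$ on $E$ when $R$ is large. Thus $\sum h_{\mathbf k}=h$ on $E$.

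An element of $V_k$ bounded by $1$ on $E_i$ is at most $L^{k+1}|s|^{-\mu_k}$ for $0<|s|\le1$. On the polyannulus $\sigma^{1/(2m)}\le|z_i|\le1$, it follows that
$$|h_{\mathbf k}|\le\sigma^{-1/2}L^{K+1}R^{K/2}\min(\rho,R^{1-K})\le\rho^{1/8}R^{3/4}L^{K+1}R^{-K/4}.$$
For $R\ge(2L)^4$ the series converges uniformly there, with sum bounded by $C\rho^{1/8}$. The sum is holomorphic in the interior and equals $h$ on $E$. Since $h$ is real analytic, they agree on the whole positive real part. ∎

### B.4. From generic points to the whole cube

**Proposition B.4.** *Suppose that each $\Phi_f$ is intrinsic, bounded and analytic on $(0,1)^m$. Then $\|\Phi_f-\Phi_g\|_{L^1}$ is controlled.*

*Proof.* For $m=0$ this is Proposition B.2. Let $m\ge1$.

*Step 1: charts.* Fix $f$ and apply (T4). At a point of the manifold, select an orthant, reflect and rescale. This gives a *chart* $(\pi,F)$, holomorphic near $\{\|z\|\le2\}$ and real at real points. Its Jacobian determinant is a monomial times a nowhere vanishing function. Moreover,
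$$\pi((0,2)^m)\subset(0,1)^m,\qquad F=\Phi_f\circ\pi\ \text{ on }(0,2)^m .$$

*Step 2: intrinsic families of arcs.* Fix a chart and a coordinate $s=z_i$, and write $z=(s,z')$. Let $\alpha$ be the exponent of $s$ in $\det D\pi$, and put $N=2\alpha+3$.

Identify a real polynomial arc $\gamma$ of degree at most $N$ with its coefficient vector. Extending $\Phi_f$ by zero, define
$$H_f(\gamma,s,u)=\Phi_f(\gamma(s)+s^Nu)\qquad(s>0,\ u\in\mathbb R^m).$$
At $s=0$, define $H_f$ by its right limit. Let $J_f$ be the set of $\gamma$ for which $(w,u)\mapsto H_f(\gamma,w^2,u)$ is analytic at the origin. By (T3), $J_f$ is intrinsic.

For $z'\in(0,1)^{m-1}$, let $\gamma_{z'}$ be the Taylor polynomial of degree $N$ of $s\mapsto\pi(s,z')$. We claim that $\gamma_{z'}\in J_f$.

The matrix $B(s)=s^\alpha D\pi(s,z')^{-1}$ is analytic at $0$. There are analytic $q,Q$ with
$$\gamma_{z'}(s)=\pi(z)+s^{N+1}q(s),$$
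$$\pi(z+s^{\alpha+2}\xi)=\pi(z)+s^{\alpha+2}D\pi(z)\xi+s^{2\alpha+4}Q(s,\xi).$$
The equation $\pi(z+s^{\alpha+2}\xi)=\gamma_{z'}(s)+s^Nu$ therefore follows from
$$\xi=sB(s)\big(u+sq(s)-sQ(s,\xi)\big).$$
The implicit function theorem gives an analytic solution $\xi(s,u)$ near the origin. For small $s>0$, the point $z+s^{\alpha+2}\xi$ lies in $(0,2)^m$. So $H_f(\gamma_{z'},s,u)=F(z+s^{\alpha+2}\xi)$, which proves the claim.

Intersect $J_f$ with a rational box containing all $\gamma_{z'}$. Partition it into intrinsic cells $\chi_f((0,1)^d)$ such that
$$(v,w,u)\mapsto H_f(\chi_f(v),w^2,u)\ \text{ is analytic at every }(v,0,0).\tag{3}$$
To do so, start from Lemma A.2. In each cell, the set where (3) fails is intrinsic by (T3), and has smaller dimension by Lemma A.3. Subdivide, and induct on the dimension.

Perform this construction for each coordinate $i$. Off a nowhere dense subanalytic set of $z$, the cell containing $\gamma_{z'}$ is locally constant for every $i$. Take $b$ from (T5) for this set, and then a rational $a\le a_0(m,b)$. We obtain a rational cube $E\subset[ba,a]^m$ of side $ba$ on which, for each $i$, the arc $\gamma_{z'}$ stays in a single cell.

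The closures of the boxes $(0,a)^m$ in the $2^m$ orthants cover a neighbourhood of the chosen point of the manifold. By compactness, we can keep finitely many charts whose images $\pi((0,a)^m)$ cover almost all of $(0,1)^m$.

*Step 3: recording.* Record the number of charts and a bound for $\Phi_f$. For each chart record $a,b,E$, the Jacobian monomial, and bounds for $\pi$, $F$ and the reciprocal of the Jacobian unit. For each coordinate record the formula for the relevant $\chi_f$.

Next record $\delta>0$ such that
$$\pi(E)\subset[\delta,1-\delta]^m,\qquad \chi_f^{-1}(\gamma_{z'})\in[\delta,1-\delta]^d\quad(z\in E).$$
The function in (3) is even in $w$. By compactness, we can record $r,K$ such that, for $v\in[\delta,1-\delta]^d$, the function $H_f(\chi_f(v),s,u)$ extends holomorphically to $|s|,\|u\|\le r$ with bound $K$.

Choose a rational $r'\le\min(r,1/2)$, depending only on the recorded data, such that
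$$\|\pi(s,z')-\gamma_{z'}(s)\|\le\tfrac r2|s|^N\qquad(|s|\le r').$$
Finally, record a rational polynomial map within $\tau/2$ of $\pi$ on $\{\|z\|\le2\}$. Here $\tau$ is small in terms of all the earlier data, as specified below.

*Step 4: comparison.* Let $f,g$ lie in one class, with corresponding charts $(\pi_f,F_f)$ and $(\pi_g,F_g)$. By Proposition B.2 and (∗), a controlled quantity $\eta$ bounds $|\Phi_f-\Phi_g|$ on $[\delta,1-\delta]^m$, and bounds each $\|\chi_f-\chi_g\|$ on $[\delta,1-\delta]^d$. The function
$$h=\Phi_g\circ\pi_f-F_f$$
is real analytic on $(0,1)^m$, and $|h|\le\eta$ on $E$.

Fix a coordinate $s$, and fix $z'$ in the corresponding projection of $E$. We extend $s\mapsto\Phi_g(\pi_f(s,z'))$ to two overlapping annuli.

*The inner annulus.* Write $\gamma_{z'}=\chi_f(v)$ and put $\gamma'=\chi_g(v)$. For real $s>0$,
$$\Phi_g(\pi_f(s,z'))=H_g(\gamma',s,u(s)),\qquad u(s)=s^{-N}\big(\pi_f(s,z')-\gamma'(s)\big).$$
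For complex $0<|s|\le r'$, we have $\|u(s)\|\le r/2+(N+1)\eta|s|^{-N}$. The data recorded for $g$ therefore give a holomorphic extension, bounded by $K$, to $C\eta^{1/N}<|s|\le r'$.

*The outer annulus.* For $r'/2\le|s|\le1$, every coordinate of $z$ has modulus at least $\min(r'/2,ba)$. So $|\det D\pi_g(z)|$ has a lower bound independent of $\tau$. Also $\|\pi_f-\pi_g\|\le\tau$.

If $\tau$ was chosen small enough, the inverse function theorem gives a unique $\zeta(z)$ near $z$ with $\pi_g(\zeta(z))=\pi_f(z)$. By uniqueness, $\zeta$ is single-valued and holomorphic in $s$. For positive real $s$ it is real and lies in $(0,2)^m$. Thus $F_g(\zeta(z))$ is a bounded holomorphic extension.

The two extensions agree on a real segment, and hence on their overlap. After division by a recorded bound, $h$ satisfies the hypotheses of Lemma B.3 with any small $\rho>C\eta^{1/N}$. Since $h$ is bounded, we obtain
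$$\int_{(0,a)^m}|h|\le C\eta^c .$$
This bound is trivial when $\eta$ is not small. Multiply by a bound for $|\det D\pi_f|$ and sum over the charts. The change of variables inequality gives $\|\Phi_f-\Phi_g\|_{L^1}\le C\eta^c$. ∎

### B.5. End of the proof

Decompose the graph of $f$ as in Lemma A.2, and record the formulas of the parametrizations $\chi_f:(0,1)^d\to\mathbb R^{n+1}$. Proposition B.4, applied to each coordinate, shows that $\eta=\|\chi_f-\chi_g\|_{L^1}$ is controlled.

For a point $p$ of the cell and $t>0$, consider the supremum of the sides of cubes contained in $\{v:\|\chi_f(v)-p\|<t\}$. Let $\lambda(t)$ be its infimum over $p$, with $\lambda=1$ when $d=0$. The cell is covered by finitely many balls of radius $t/2$ centred in it, so $\lambda(t)>0$. By (T2), we can record $k$ with $\lambda(t)\ge t^k/k$ for $t\le1$.

Averaging over such a cube gives
$$\operatorname{dist}(p,\operatorname{graph}g)\le t+(k/t^k)^d\eta .$$
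Optimizing $t$ shows that every point of the graph of $f$ lies within a controlled distance of the graph of $g$. Record a Hölder bound for the functions. Then $\|f-g\|_\infty$ is controlled, which proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

**(a)** The argument is a standard one from the asymptotic setting of information-based complexity [24]. Put $e_k=\exp(-cM_k^{1/n})$, where $M_k$ increases so fast that
$$\sum_{l\le k}M_l\le2M_k,\qquad 4\sum_{l>k}e_l\le e_k .$$

Start from $f_0=0$. At stage $k$, run the method on $f_{k-1}$ with budget $M_k$. At most $2M_k$ points have been queried in all runs so far. Choose a polynomial $P_k$ vanishing at these points, with degree at most $(2M_k)^{1/n}$ in each variable and $\|P_k\|_{\infty,A}=1$.

One of $f_{k-1}$ and $f_{k-1}+4e_kP_k$ is at distance at least $2e_k$ from the output. Call it $f_k$.

By Bernstein's growth inequality, $|P_k|\le e_k^{-1/2}$ on a fixed complex neighbourhood of $A$. So $f=\lim f_k$ is analytic there. The run on $f$ with budget $M_k$ coincides with run $k$, and its error is at least $e_k$.

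**(b)** We use two known theorems. For a residual set of $G\in C^\infty(\mathbb R)$, the restriction $G|_{[0,1]}$ is definable in an o-minimal structure (Le Gal [25]; see also Grigoriev [26]). Every o-minimal structure has an o-minimal expansion that defines the exponential (Speissegger [27]).

Put
$$M_i=2^i,\qquad R_i=M_i^{-1/n-\delta/4},\qquad r_i=M_i^{-1/n-\delta/2}.$$
Since $\sum M_i(2R_i)^n<\infty$, some interior point $a$ of $A$ satisfies $\operatorname{dist}(a,S_{M_i})>R_i$ for all large $i$.

Let $u(r)=1/\log(e/r)$. For $G\in C^\infty([0,1])$ define
$$f_G(x)=r\,G(u(r)),\qquad r=\|x-a\|,$$
with $f_G(a)=0$. Its derivative in $r$ is $G(u)+u^2G'(u)$, so $f_G$ is Lipschitz.

Both $u(r_i)$ and $u(R_i)-u(r_i)$ are of order $1/i$. Choose a smooth bump $B_i$ supported in $(0,u(R_i))$, with value $3M_i^{-\delta/2}$ at $u(r_i)$ and $C^k$ norm $O_k(i^kM_i^{-\delta/2})$. Then $B_i\to0$ in $C^\infty([0,1])$. For large $i$, the functions $f_G$ and $f_{G+B_i}$ agree on $S_{M_i}$, but differ somewhere by $3M_i^{-1/n-\delta}$.

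Let $T_l$ be the Borel set of $G$ for which the error on $f_G$ with $M_i$ samples is at most $M_i^{-1/n-\delta}$ for all $i\ge l$. Suppose that $T_l$ is not meagre. Then it is comeagre in a nonempty open set. For large $i$, it therefore contains both $G$ and $G+B_i$ for some $G$. These give the same estimate, contradicting the triangle inequality.

So $\bigcup_lT_l$ is meagre. Restriction from $C^\infty(\mathbb R)$ is continuous and open, so the preimage of this union is meagre too. Choose $G$ in Le Gal's residual set and outside that preimage. Then $f_G$ is Lipschitz and tame, and its error exceeds $M_i^{-1/n-\delta}$ for infinitely many $i$. ∎
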